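\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,graphicx}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cV}{\mathcal V}
\newcommand{\cO}{\mathcal O}
\newcommand{\DUAF}{\mathtt{DUAF}}
\newcommand{\EUAF}{\mathtt{EUAF}}
\newcommand{\bs}{\underline{S}}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\dist}{dist}

\title{The Optimal Size of Fixed-Size Neural Networks\\ for Every Sobolev Target}
\author{Claude}
\date{Autonomous unpublished manuscript}

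\begin{document}
\maketitle

\begin{abstract}
We determine how large a neural network of fixed size must be in order to approximate a given target with arbitrary accuracy in a Sobolev norm. Let $m\ge1$ and $1\le p<\infty$. For every function or class of functions in $W^{m,p}((0,1)^d)$, the least network size is the border arithmetic circuit complexity of the family of its Taylor polynomials of degree $m$, up to factors that are polynomial in $m$ and $p$ and independent of $d$. The lower bound allows arbitrary piecewise smooth activations, while the upper bound uses one fixed smooth activation. In the $W^{m,\infty}$-norm the same characterization holds for $C^m$ targets, up to a further factor $d$. We then apply it to differential equations. Classical solutions of Hamilton--Jacobi equations whose data are small smooth networks admit networks of size polynomial in $d$ and $m$, independently of the accuracy. For the Poisson, heat and wave equations on the cube with finite-spectral data, the corresponding statement is equivalent to the existence of polynomial-size border circuits for the permanent.
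\end{abstract}

\section{Introduction}

Neural networks are widely used to represent solutions of partial differential equations in many variables. The quantities of interest there, such as energies and residuals, involve derivatives. The relevant approximation problem is therefore posed in a Sobolev norm, and the main concern is how the size of the network depends on the dimension $d$.

For standard activations, the size must also grow with the accuracy. Super-expressive activations remove this dependence: one architecture approximates every continuous function on a cube as closely as desired \cite{MP,Yar,SYZ}. As long as only function values are measured, the dimension causes no difficulty either, since $d+1$ neurons are enough \cite{CWW}.

Li, Yang and Zhang \cite{LYZ} recently showed that a fixed architecture can control derivatives as well. Their general construction has width exponential in $d$. They obtain width linear in $dQ$ for the class $K^s_{d,Q}$ of limits of regular Kolmogorov superpositions with $Q$ channels, and they show that finite-spectral solutions of separable equations, such as the Poisson equation, lie in this class for some $Q$. Their work leaves two questions. Which targets admit small fixed-size networks in Sobolev norms? Are the solutions of high-dimensional equations with simple data among them?

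This paper answers the first question by a necessary and sufficient condition. The condition is local and algebraic: the Taylor polynomials of the target must be cheap to evaluate. It does not matter how these polynomials vary from point to point, and it does not matter which super-expressive activation is used. The answer to the second question then depends on the equation. It is positive for nonlinear first-order equations of Hamilton--Jacobi type. For the three classical second-order equations it is negative, unless a central conjecture of algebraic complexity theory fails.

\subsection{Comparison with existing fixed-size results}

Table~\ref{tab} lists the bounds. The Taylor complexity $\tau_m(\cF)$ of a class $\cF$ is defined in Section~\ref{sec:def}. The class may consist of a single function.

\begin{table}[h]
\centering
\caption{Arbitrary-accuracy approximation by a fixed architecture}
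\label{tab}
\smallskip
\resizebox{\textwidth}{!}{
\begin{tabular}{lllll}
\toprule
Reference & Targets & Norm & Upper bound & Lower bound\\
\midrule
Shen--Yang--Zhang \cite{SYZ} & continuous & $L^\infty$ & $\cO(d^2)$ neurons & --\\
Cheng--Wang--Wang \cite{CWW} & continuous, $d\ge2$ & $L^\infty$ & $d+1$ neurons & $d+1$ neurons\\
Li--Yang--Zhang \cite{LYZ} & $W^{m+1,\infty}$ & $W^{m,\infty}$ & width $\cO\big(4^d(m+d)\binom{m+d}{d}\big)$ & --\\
Li--Yang--Zhang \cite{LYZ} & $K^{m+1}_{d,Q}$ & $W^{m,\infty}$ & width $\cO(dQm^2)$ & --\\
Theorem~\ref{thm:main} & any $\cF\subseteq W^{m,p}$ & $W^{m,p}$, $p<\infty$ & size $\cO(mp\,\tau_m(\cF))$ & $c\,\tau_m(\cF)/m^3$\\
Theorem~\ref{thm:main} & any $\cF\subseteq C^m$ & $W^{m,\infty}$ & size $\cO(d\,\tau_m(\cF))$ & $c\,\tau_m(\cF)/m^3$\\
\bottomrule
\end{tabular}}

\smallskip
\begin{minipage}{0.97\textwidth}\small
\emph{Notes.} Size counts nodes and connections, and skip connections are allowed. The constant $c>0$ is absolute. With the explicit activation $\DUAF_\infty$ of \cite{LYZ}, our upper bounds are multiplied by $\cO(m^5)$.
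\end{minipage}
\end{table}

\subsection{Contribution and related work}

Fixed-size approximation goes back to Kolmogorov's superposition theorem \cite{Kol} and to Maiorov and Pinkus \cite{MP}. Explicit activations were found in \cite{Yar,SYZ}. Recent work optimizes the number of neurons and the magnitude or bit length of the parameters \cite{CWW,LSYZ}. These results concern function values and the worst case over a large class.

Derivatives have long been used to obstruct smooth superpositions, for instance by Ostrowski \cite{Ost} and Vitushkin \cite{Vit}. Filom, Kording and Farhoodi \cite{FKF} derive differential equations satisfied by all smooth networks on a given graph, and Beloshapka \cite{Bel} decides when the solutions of a constant-coefficient system are finite superpositions. These works treat exact representation. In the other direction, circuits have been converted into networks to obtain approximation rates \cite{KBK}. To our knowledge, no earlier result determines the size needed for Sobolev approximation of an arbitrary individual target.

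Our first contribution is such a result, Theorem~\ref{thm:main}. Its lower bound combines the locality of weak derivatives with Strassen's computation of homogeneous components \cite{Str}. Its upper bound starts from the scheme of \cite{LYZ}, in which a network finds the grid cell of its input, reads Taylor data from a table, and glues the results from $4^d$ shifted grids. We store the constants of a circuit in the table instead. Diagonal shifts, as in \cite{Kol}, would reduce the number of grids to $d+1$, and Lebesgue's covering theorem shows that fewer grids cannot cover the cube. To avoid losing this factor $d$, we do not cover the cube. We use at most $\lfloor mp\rfloor+1$ grids and discard what they miss, a set of codimension greater than $mp$. That such sets are negligible in $W^{m,p}$ is classical \cite{AH}. What we add is a partition of unity, computed by a small network, whose Sobolev norm stays bounded as the discarded neighborhood shrinks.

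Our second contribution, Theorem~\ref{thm:point}, reduces the problem to one polynomial at a time. For an analytic target, a single generic Taylor polynomial determines the optimal size on the whole cube.

Our third contribution concerns differential equations. Networks of size polynomial in $d$ and $1/\varepsilon$ are known to approximate the values of solutions of many parabolic equations \cite{GHJW}, and some Hamilton--Jacobi equations with special data have exact network representations \cite{DLM}. Theorem~\ref{thm:hj} treats arbitrary smooth network data and all Sobolev orders, with no dependence on $\varepsilon$. Theorem~\ref{thm:per} shows that the analogous statement for the Poisson, heat or wave equation is equivalent to $\mathrm{VNP}\subseteq\overline{\mathrm{VP}}$. In a different model, with fixed dimension and cost measured in bit operations, the Poisson equation has been linked to counting problems in \cite{KSZ}.

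\subsection{Organization of the paper}

Section~\ref{sec:results} states the results. Section~\ref{sec:prelim} fixes notation, quotes three theorems on circuits, and outlines the argument. Section~\ref{sec:lemmas} contains four lemmas. Sections~\ref{sec:pf-main} and~\ref{sec:pf-point} prove the characterization, and Sections~\ref{sec:pf-hj} and~\ref{sec:pf-per} prove the results on differential equations. Open questions are collected in Section~\ref{sec:concl}.

\section{Main results}\label{sec:results}

Throughout, $d,m\ge1$ are integers, $1\le p\le\infty$, and $\Omega=(0,1)^d$. The letter $C$ denotes absolute constants. The space of targets is
\[
X^{m,p}:=W^{m,p}(\Omega)\quad(p<\infty),\qquad X^{m,\infty}:=C^m(\overline\Omega).
\]
The latter contains the space $W^{m+1,\infty}(\Omega)$ considered in \cite{LYZ}.

\subsection{Network size and Taylor complexity}\label{sec:def}

An \emph{architecture} $\cA$ is a directed acyclic graph with $d$ input nodes, some hidden neurons, and an output node. Its \emph{size} $|\cA|$ is the number of nodes and edges, which is $d$ plus the number of weights and biases. Its \emph{depth} is the largest number of hidden neurons on a path. In a \emph{network on $\cA$}, each hidden neuron applies an activation to an affine function of its predecessors, and the output is an affine function of its predecessors.

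An activation $\sigma:\R\to\R$ is \emph{admissible} if its graph is covered by the graphs of countably many functions in $C^m(\R)$. This includes all $C^m$ functions, ReLU and its powers, the floor function, and the activations $\EUAF$ and $\DUAF_n$ of \cite{SYZ,LYZ}. Some such condition is needed for a meaningful theory: with merely continuous activations, Kolmogorov's theorem represents every continuous function exactly with size $\cO(d^2)$.

\begin{definition}
For a nonempty $\cF\subseteq X^{m,p}$, let $N_{m,p}(\cF)$ be the least size of an architecture $\cA$ with the following property. For every $f\in\cF$ and $\varepsilon>0$, some network $\Phi$ on $\cA$ with admissible activations belongs to $W^{m,p}(\Omega)$ and satisfies $\|f-\Phi\|_{W^{m,p}(\Omega)}<\varepsilon$. The activations may depend on the neuron, on $f$, and on $\varepsilon$. If all of them are required to equal one function $\sigma$, we write $N^\sigma_{m,p}(\cF)$.
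\end{definition}

A \emph{circuit} is a directed acyclic graph whose sources are variables $y_1,\dots,y_d$ and free constants $c_1,\dots,c_\nu$, and whose other nodes add or multiply two earlier values. Its \emph{size} is its number of nodes, sources included. A designated node computes a polynomial $U(y;c)$. We call the polynomials $U(\cdot\,;c)$, $c\in\R^\nu$, its \emph{specializations}, and we let $\cV(U)$ be the set of their coefficientwise limits. The \emph{border size} $\bs(P)$ of a polynomial $P$ is the least size of a circuit $U$ with $P\in\cV(U)$. Up to a constant factor and the additive term $d$, this is the usual border, or approximative, complexity \cite{Bur}.

For $f\in X^{m,p}$, the Taylor polynomial
\[
T^m_xf(y):=\sum_{|\alpha|\le m}\frac{D^\alpha f(x)}{\alpha!}(y-x)^\alpha
\]
is defined for almost every $x\in\Omega$.

\begin{definition}
The \emph{Taylor complexity} $\tau_m(\cF)$ is the least size of a circuit $U$ such that, for every $f\in\cF$, we have $T^m_xf\in\cV(U)$ for almost every $x\in\Omega$.
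\end{definition}

The constants may depend on $x$ in an arbitrary way. For $\cF=\{f\}$ we write $N_{m,p}(f)$ and $\tau_m(f)$.

\subsection{The optimal size for every target}

We use two activations in the upper bounds. One is the explicit $C^\infty$ function $\DUAF_\infty$ of \cite{LYZ}. The other follows the idea of \cite{MP}: enumerate the polynomials with rational coefficients as $\pi_1,\pi_2,\dots$, and fix $\varrho\in C^\infty(\R)$ with $\varrho(3j+t)=\pi_j(t)$ for $|t|\le1$.

\begin{theorem}\label{thm:main}
Let $\cF\subseteq X^{m,p}$ be nonempty, and put $R:=1+\min\{d,\lfloor mp\rfloor\}$, with $R=d+1$ if $p=\infty$. Then
\[
\frac{\tau_m(\cF)}{Cm^3}\ \le\ N_{m,p}(\cF)\ \le\ N^\varrho_{m,p}(\cF)\ \le\ CR\,\tau_m(\cF).
\]
Moreover, $N^{\DUAF_\infty}_{m,p}(\cF)\le Cm^5R\,\tau_m(\cF)$.
\end{theorem}

The proof is given in Section~\ref{sec:pf-main}. For fixed $m$ and finite $p$, the two sides differ by a constant that depends neither on the dimension nor on the targets. In particular, designing each activation for the given target and accuracy saves at most a constant factor over using $\DUAF_\infty$ everywhere. No extra derivative of the target is needed.

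Taking $\cF$ to be the whole space removes the factor $4^d$ from \cite{LYZ}.

\begin{corollary}\label{cor:all}
With $M:=\binom{d+m}{m}$, we have $M/(Cm^3)\le N_{m,p}(X^{m,p})\le N^\varrho_{m,p}(X^{m,p})\le CRM$. In particular, one $\DUAF_\infty$ architecture with $\cO(d)$ parameters is dense in $H^1(\Omega)$.
\end{corollary}

Passing to circuits and back also shows that very little depth is ever needed.

\begin{corollary}\label{cor:depth}
If $N_{m,p}(\cF)=N$, then $\varrho$-activated networks on one architecture of size $(mN)^{\cO(1)}$ and depth $\cO(\log(m+1))$ approximate every $f\in\cF$ with arbitrary accuracy in $W^{m,p}(\Omega)$.
\end{corollary}

\begin{remark*}
The class $K^{m+1}_{d,Q}$ of \cite{LYZ} consists of $W^{m,\infty}$-limits of sums $\sum_{q\le Q}g_q(\sum_ih_{q,i}(x_i))$ with $g_q,h_{q,i}\in W^{m+1,\infty}_{\rm loc}(\R)$. Membership with small $Q$ is sufficient for small size, but it is far from necessary. Let $d=4k$, $m=2k$, and $f=\prod_{j\le k}(a_jb_j+a_j'b_j')$, so that $N_{m,\infty}(f)=\cO(d)$. Form the $2^k\times2^k$ matrix of derivatives of order $m$ in which a row selects one of $a_j,a_j'$ for each $j$, and a column selects one of $b_j,b_j'$. For $f$ it is the identity. For a single channel its entries are $g_q^{(m)}\prod h_{q,i}'$, so its rank is at most one. Since rank cannot increase in a limit, $Q\ge2^{d/4}$. This is an instance of the partial derivative method \cite{NW}.
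\end{remark*}

\subsection{Reduction to a single point}

The definition of $\tau_m$ asks for one circuit that serves all points. This requirement costs at most a logarithm, and only a constant for analytic targets.

\begin{theorem}\label{thm:point}
Let $f\in X^{m,p}$ and $S:=\operatorname*{ess\,sup}_{x\in\Omega}\bs(T_x^mf)$. Then
\[
S\le\tau_m(f)\le CS\log(2S).
\]
If $f$ is real analytic in $\Omega$, then $\bs(T^m_xf)\le\tau_m(f)\le C\,\bs(T^m_xf)$ for almost every $x\in\Omega$.
\end{theorem}

The proof is given in Section~\ref{sec:pf-point}.

\subsection{Implicit functions and first-order equations}

A network is called \emph{smooth} if all its activations lie in $C^\infty(\R)$. A function defined by a system of nonlinear equations usually has no closed form, and an iterative solver needs more steps as the accuracy increases. Its Taylor polynomials, however, are obtained in finitely many steps.

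\begin{theorem}\label{thm:hj}
\textup{(i)} Let $F:\R^{d+n}\to\R^n$ and $G:\R^{d+n}\to\R$ be computed by a smooth network of size $W$ with $n+1$ outputs. Let $z:\overline\Omega\to\R^n$ be continuous, with $F(x,z(x))=0$ and $\partial_zF(x,z(x))$ invertible for all $x$. Then $f(x):=G(x,z(x))$ is smooth on $\overline\Omega$, and $\tau_m(f)\le Cm^4(W+n^2)$.

\textup{(ii)} Let $H,g:\R^d\to\R$ be smooth networks of size at most $W$, and let $u\in C^2([0,1]\times\R^d)$ solve
\[
\partial_tu+H(\nabla_xu)=0,\qquad u(0,\cdot)=g.
\]
Then $u$ is smooth, and its restriction to $(0,1)^{d+1}$ satisfies $\tau_m(u)\le Cm^4(W+d^2)$.
\end{theorem}

The proof is given in Section~\ref{sec:pf-hj}. By Theorem~\ref{thm:main}, a $\DUAF_\infty$ architecture of size $\cO(m^{10}(W+d^2))$ approximates this solution arbitrarily well in $H^m$, and size $\cO(m^9d(W+d^2))$ suffices in $W^{m,\infty}$. Neither convexity nor separability is assumed.

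\subsection{Second-order equations and the permanent}

For a polynomial $P$ in $d$ variables, put
\[
g_P(x):=P(2\cos\pi x_1,\dots,2\cos\pi x_d)\prod_{i=1}^d\sin\pi x_i .
\]
These are exactly the finite combinations of Dirichlet eigenfunctions of the cube, that is, the finite-spectral data of \cite{LYZ}. We say that $g_P$ is a \emph{datum of complexity $n$} if $P$ has degree at most $n$ and is a specialization of a circuit of size at most $n$. Then $d\le n$, and $g_P$ is a smooth network of size $\cO(n)$. Consider the problems
\begin{equation}\label{eq:pdes}
\begin{aligned}
&-\Delta u=g_P;\\
&\partial_tu=\Delta u,\qquad u(0,\cdot)=g_P;\\
&\partial_t^2u=\Delta u,\qquad u(0,\cdot)=g_P,\quad\partial_tu(0,\cdot)=0,
\end{aligned}
\end{equation}
each with $u=0$ on $\partial\Omega$. In the last two, the target is $u$ on $(0,1)^{d+1}$. Let $\per_k$ be the permanent of a $k\times k$ matrix of variables.

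\begin{theorem}\label{thm:per}
Fix $p\in[1,\infty]$ and any one of the three problems \eqref{eq:pdes}. The following are equivalent.
\begin{enumerate}
\item[\textup{(i)}] There is a constant $a$ such that $N_{m,p}(u)\le(mn)^a$ for all $m\ge1$, all $n\ge2$, and all data of complexity $n$.
\item[\textup{(ii)}] $\bs(\per_k)$ is bounded by a polynomial in $k$.
\end{enumerate}
The same holds with $N^{\DUAF_\infty}_{m,p}$ in place of $N_{m,p}$.
\end{theorem}

The proof is given in Section~\ref{sec:pf-per}. Statement (ii) is the inclusion $\mathrm{VNP}\subseteq\overline{\mathrm{VP}}$, which is conjectured to be false \cite{Bur,BLMW}. Real and complex constants give the same statement, as one sees by separating real and imaginary parts. Under this conjecture, no choice of admissible activations gives polynomial size for the Poisson equation. Conversely, an unconditional proof of this fact would prove the conjecture. The hard instances have $m$ of order $\sqrt d$, and Corollary~\ref{cor:all} shows that $m$ has to be unbounded.

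\section{Preliminaries and proof roadmap}\label{sec:prelim}

\subsection{Basic notations and conventions}

We write $|z|_\infty$ for the maximum norm and $\mathbf 1=(1,\dots,1)$. The letter $B$ denotes constants that depend only on $d$, $m$ and $p$ and may change from line to line. They occur only in error estimates, never in size bounds. Weak derivatives are identified with fixed Borel representatives.

A smooth network can add two values with one identity neuron. It can multiply them with three neurons, since $ab=\frac14((a+b)^2-(a-b)^2)$. Hence it can evaluate a circuit of size $S$ with size $\cO(S)$. If a value ranges over a compact subset of $(0,\infty)$, one neuron computes any given negative power of it, because this power agrees on that set with a function in $C^\infty(\R)$.

Border size is subadditive under linear combinations, up to a constant per term. Substituting variables or constants for the variables of a polynomial increases it at most by the number of new variables.

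\subsection{Arithmetic circuits}

We quote three classical results. None of them is needed for Theorem~\ref{thm:main}.

\begin{enumerate}
\item[(V1)] \emph{Universal graphs} \cite{Val76}. For each $n\ge2$ there is a directed acyclic graph with $\cO(n\log n)$ nodes, in-degree at most two, and distinguished nodes $o_1,\dots,o_n$, with the following property. For every directed graph on $\{1,\dots,n\}$ with in- and out-degrees at most two, all of whose edges $(i,j)$ have $i<j$, there are pairwise edge-disjoint paths from $o_i$ to $o_j$, one for each edge $(i,j)$.

\item[(V2)] \emph{Depth reduction} \cite{VSBR}. A polynomial of degree at most $m$ that is a specialization of a circuit of size $S\ge2$ can be computed in $\cO(\log(m+1))$ stages. Each stage forms $(mS)^{\cO(1)}$ products of two affine combinations of the variables and earlier products, and the result is one more such affine combination.

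\item[(V3)] \emph{Completeness of the permanent} \cite{Val79}, \cite[Chapter 21]{BCS}. Let $P(y,e)$ have degree at most $n$ and be a specialization of a circuit of size at most $n$, where $n\ge2$ and $e=(e_1,\dots,e_\ell)$. Then $\sum_{e\in\{0,1\}^\ell}P(y,e)$ is obtained from some $\per_k$ with $k\le n^{\cO(1)}$ by substituting variables $y_i$ and real numbers for the entries.
\end{enumerate}

\subsection{Proof ideas and roadmap}

At a given point, a neuron influences the derivatives of order at most $m$ only through $m+1$ Taylor coefficients of its activation. If these coefficients and the weights are regarded as free constants, the Taylor polynomial of the network is computed by a circuit of about the same size. Convergence in a Sobolev norm then forces almost every Taylor polynomial of the target into the closure of the specializations. This is the lower bound.

For the upper bound, we cut the cube into cells of side $1/K$ and assign to each cell the constants that make the circuit approximate one Taylor polynomial of $f$. The network is
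\[
\Phi(x)=\sum_{q=1}^R\psi_q(Kx+\theta)\,U\big(x;\ \text{constants of the cell of grid $q$ containing $x$}\big).
\]
Each constant is read from a table by one neuron. The reading fails near the walls of the grid, so the gate $\psi_q$ must vanish there. A point that is close to a wall of each of the $R$ grids has $R$ special coordinates. Near this set of codimension $R$, the derivatives of order $m$ of the gates grow like the distance to the power $-m$, which is in $L^p$ when $R>mp$. A random shift $\theta$ keeps these singularities from lining up with those of $f$.

\section{Algebraic and analytic lemmas}\label{sec:lemmas}

The first lemma turns an architecture into a circuit.

\begin{lemma}[Taylor polynomials of networks]\label{lem:jet}
For every architecture $\cA$ there is a circuit $U_\cA$ of size at most $Cm^3|\cA|$, all of whose specializations have degree at most $m$, with the following properties.
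\begin{enumerate}
\item[\textup{(i)}] If $\Phi$ is a network on $\cA$ with $C^m$ activations, then $T^m_x\Phi$ is a specialization of $U_\cA$ for every $x$.
\item[\textup{(ii)}] If $\Phi\in W^{m,1}(\Omega)$ is a network on $\cA$ with admissible activations, the same holds for almost every $x\in\Omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The circuit first forms $z=y-x$, using $d$ free constants. For each node of $\cA$, it then computes the homogeneous components of degrees $1,\dots,m$ in $z$ of the Taylor polynomial of that node at $x$. For the $i$-th input these are $z_i,0,\dots,0$. For an affine combination they are linear combinations of components already computed, with the weights as free constants. This takes $\cO(m)$ nodes per edge.

Consider a neuron with activation $\sigma$ whose argument has Taylor polynomial $a_0+a(z)$, where $a(0)=0$. By the chain rule, its own Taylor polynomial is the truncation to degree $m$ of
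\[
\sum_{j=0}^m\frac{\sigma^{(j)}(a_0)}{j!}\,a(z)^j .
\]
We treat the coefficients $\sigma^{(j)}(a_0)/j!$ as free constants. The powers of $a$ require fewer than $m$ truncated products, and the components of each product require $\cO(m^2)$ nodes. Finally, we add the components of the output and one more free constant. The resulting graph depends only on $\cA$ and $m$.

(ii) For each neuron, choose one of the countably many $C^m$ functions whose graphs cover the graph of its activation. Keeping the weights and biases, we obtain countably many networks $\Phi_1,\Phi_2,\dots$ on $\cA$ with $C^m$ activations. For every $x$, some choice agrees with $\Phi$ at $x$ at all neurons. Thus the measurable sets $E_j:=\{x\in\Omega:\Phi(x)=\Phi_j(x)\}$ cover $\Omega$.

The weak gradient of a function in $W^{1,1}(\Omega)$ vanishes almost everywhere on its zero set \cite[Lemma 7.7]{GT}. Applying this $m$ times to $\Phi-\Phi_j$ and its derivatives gives $T^m_x\Phi=T^m_x\Phi_j$ for almost every $x\in E_j$. Now (i) applies.
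\end{proof}

The next lemma constructs the gates. The essential feature is that the bound in (ii) does not depend on $\delta$.

\begin{lemma}[A partition of unity with few grids]\label{lem:pou}
Let $R$ be as in Theorem~\ref{thm:main}. For $0<\delta<1$ there are $\Z^d$-periodic functions $\psi_1,\dots,\psi_R\in C^\infty(\R^d)$ such that:
\begin{enumerate}
\item[\textup{(i)}] $\psi_q(y)=0$ whenever $\dist(y_i-q/R,\Z)\le\delta/2$ for some $i$;
\item[\textup{(ii)}] $\|\psi_q\|_{W^{m,p}(\Omega)}\le B$;
\item[\textup{(iii)}] $\|1-\sum_q\psi_q\|_{W^{m,p}(\Omega)}\to0$ as $\delta\to0$;
\item[\textup{(iv)}] all the $\psi_q$ are computed by a smooth network of size $\cO(Rd)$ and depth $\cO(1)$, whose architecture does not depend on $\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1}: Construction. Fix a smooth $\chi:\R\to[0,1]$ with $\chi=0$ on $(-\infty,\frac12]$ and $\chi=1$ on $[1,\infty)$. Set
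\[
\phi(t):=(\delta^2+\sin^2\pi t)^{-1/2},\qquad v_q(y):=\sum_{i=1}^d\phi(y_i-q/R),\qquad r_q:=v_q^{-m},\qquad r:=\sum_{q=1}^Rr_q,
\]
and
\[
a_q:=\chi\Big(\frac{Rr_q}{r}\Big),\qquad \eta:=\chi\Big(\frac{r}{(8R\delta)^m}\Big),\qquad \psi_q:=\frac{\eta\,a_q}{a_1+\dots+a_R}.
\]
At each point some $r_q$ is at least $r/R$, so the last denominator is at least $1$. Hence the $\psi_q$ are smooth and periodic, and $\sum_q\psi_q=\eta$. The formulas use $Rd$ neurons with activation $\phi$, followed by a bounded number of layers of total size $\cO(Rd)$. This proves (iv).

If $\psi_q(y)\ne0$, then $r_q>r/(2R)>(8R\delta)^m/(4R)\ge(2\delta)^m$. On the other hand, if $\dist(y_i-q/R,\Z)\le\delta/2$, then $v_q\ge(\delta^2+\pi^2\delta^2/4)^{-1/2}>1/(2\delta)$, so $r_q<(2\delta)^m$. This proves (i).

\smallskip\noindent
\textbf{Step 2}: Derivative bounds. The function $(\delta,b)\mapsto(\delta^2+b^2)^{-1/2}$ is homogeneous of degree $-1$, so its $j$-th derivative in $b$ is bounded by a constant times its $(j+1)$-st power. Since $\phi\ge2^{-1/2}$, the chain rule gives $|\phi^{(j)}|\le B\phi^{j+1}$ for $j\le m$. Therefore $|D^\alpha v_q|\le Bv_q^{1+|\alpha|}$ for $|\alpha|\le m$.

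The derivative $D^\alpha r_q$ is a linear combination of terms $v_q^{-m-j}\prod_{l=1}^jD^{\alpha^l}v_q$ with $\sum_l\alpha^l=\alpha$. Putting $h:=r^{1/m}$, we obtain for $|\alpha|\le m$
\[
|D^\alpha r_q|\le Bv_q^{|\alpha|-m}=Br_q^{1-|\alpha|/m}\le Br^{1-|\alpha|/m}=Br\,h^{-|\alpha|}.
\]
The final bound also holds for $D^\alpha r$. It follows that $|D^\alpha(1/r)|\le Br^{-1}h^{-|\alpha|}$, and then that $|D^\alpha a_q|\le Bh^{-|\alpha|}$. On the open set $\{h>8R\delta\}$ we have $\eta=1$. On its complement we have $r\le(8R\delta)^m$, so that $|D^\alpha r|/(8R\delta)^m\le Bh^{-|\alpha|}$. The chain and product rules now give
\begin{equation}\label{eq:h}
|D^\alpha\psi_q|+|D^\alpha(1-\eta)|\le Bh^{-|\alpha|},\qquad|\alpha|\le m.
\end{equation}

\smallskip\noindent
\textbf{Step 3}: Integrability. Define the following functions, which do not depend on $\delta$:
\[
e_q(y):=\min_i\dist(y_i-q/R,\Z),\qquad e(y):=\max_qe_q(y)\le\tfrac12.
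\]
Since $|\sin\pi t|\ge2\dist(t,\Z)$, we have $h\ge\max_q v_q^{-1}\ge2e/d$. So the left side of \eqref{eq:h} is at most $Be^{-m}$.

Suppose that $e(y)<t\le1/(2R)$. For each $q$ there is a coordinate of $y$ within distance less than $t$ of $q/R+\Z$, and different values of $q$ require different coordinates.

If $R=d+1$, this is impossible. Then $e\ge1/(2R)$ everywhere, which proves (ii), and $\eta\equiv1$ for small $\delta$, which proves (iii).

Otherwise $p<\infty$ and $R>mp$. The set $\{y\in\Omega:e(y)<t\}$ has measure at most $d^R(2t)^R$, so $e^{-m}\in L^p(\Omega)$. This proves (ii). At every point where $e>0$, the function $1-\eta$ vanishes in a neighborhood once $\delta$ is small. Dominated convergence proves (iii).
\end{proof}

The set $\cV(U)$ need not be convex, so the averaged Taylor polynomials of the Bramble--Hilbert lemma are not available. We use Taylor polynomials at individual points and average the error instead. For $z\in\R^d$, let $\Omega_z:=\{\xi\in\Omega:\xi+z\in\Omega\}$, and for $f\in X^{m,p}$ put
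\[
\omega(t):=\max_{|\gamma|=m}\ \sup_{|z|_\infty\le t}\|D^\gamma f(\cdot+z)-D^\gamma f\|_{L^p(\Omega_z)}.
\]
Then $\omega(t)\to0$ as $t\to0$, by continuity of translations if $p<\infty$ and by uniform continuity if $p=\infty$.

\begin{lemma}[Taylor remainder]\label{lem:rem}
For $f\in X^{m,p}$, $|\beta|\le m$ and $|z|_\infty\le t$,
\[
\big\|\,\xi\mapsto\big(D^\beta f-D^\beta T^m_\xi f\big)(\xi+z)\,\big\|_{L^p(\Omega_z)}\le B\,t^{m-|\beta|}\,\omega(t).
\]
\end{lemma}

\begin{proof}
For $|\beta|=m$ this follows from the definition of $\omega$. Let $j:=m-|\beta|\ge1$. For smooth $f$, Taylor's formula shows that the function on the left equals
\[
\sum_{|\gamma|=j}\frac{j\,z^\gamma}{\gamma!}\int_0^1(1-s)^{j-1}\big(D^{\beta+\gamma}f(\xi+sz)-D^{\beta+\gamma}f(\xi)\big)\,ds .
\]
Since $\Omega_z\subseteq\Omega_{sz}$, Minkowski's inequality gives the bound. Both sides of the bound are continuous in $f\in X^{m,p}$, and $C^\infty(\overline\Omega)$ is dense in this space.
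\end{proof}

The last lemma passes from arbitrary smooth activations to a single one. It is a form of the replacement principle in \cite[Lemma 7.1]{LYZ}. A network is \emph{layered} if its edges join only consecutive layers.

\begin{lemma}[Replacing activations]\label{lem:replace}
Let $\sigma\in C^m(\R)$. Suppose that layered $\sigma$-activated networks of width $w$ and depth $\ell$ approximate every smooth function of one variable arbitrarily well in $C^m(I)$, for every compact interval $I$. Then for every $\cA$ there is an architecture $\cA'$, of size at most $Cw^2\ell|\cA|$ and depth at most $\ell$ times that of $\cA$, such that every smooth network on $\cA$ is a $C^m(\overline\Omega)$-limit of $\sigma$-activated networks on $\cA'$.
\end{lemma}

\begin{proof}
For each neuron, take a compact interval $I$ whose interior contains the range of its argument on $\overline\Omega$. Replace its activation by a $\sigma$-activated network that is close to it in $C^m(I)$, and merge adjacent affine maps. Each neuron becomes a graph of size $\cO(w^2\ell)$, and each edge becomes at most $w^2$ edges.

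If $g_j\to g$ in $C^m(I)$ and $v_j\to v$ in $C^m(\overline\Omega)$, where $v$ takes values in the interior of $I$, then $g_j\circ v_j\to g\circ v$ in $C^m(\overline\Omega)$ by the chain rule. Induction along $\cA$ finishes the proof.
\end{proof}

For $\varrho$ the hypothesis holds with $w=\ell=1$, since polynomials with rational coefficients are dense in $C^m([-1,1])$. For $\DUAF_\infty$ we use \cite[Corollary 2.3]{LYZ} in dimension one. It states that networks of width $2(s^2+9s+10)$ and depth $\max\{2s,7\}$ approximate every function in $W^{s,\infty}((a,b))$ arbitrarily well in $W^{s-1,\infty}((a,b))$. Taking $s=m+1$ gives $w^2\ell=\cO(m^5)$.

\section{Proof of Theorem~\ref{thm:main} and its corollaries}\label{sec:pf-main}

\subsection{The lower bound}

Let $\cA$ attain $N_{m,p}(\cF)$, and let $f\in\cF$. There are networks $\Phi_j$ on $\cA$ with admissible activations that converge to $f$ in $W^{m,p}(\Omega)$, hence in $W^{m,1}(\Omega)$. Along a subsequence, all derivatives of order at most $m$ converge almost everywhere. Thus $T^m_x\Phi_j\to T^m_xf$ for almost every $x$. By Lemma~\ref{lem:jet}(ii), $T^m_xf\in\cV(U_\cA)$ for almost every $x$. The circuit $U_\cA$ does not depend on $f$, so
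\[
\tau_m(\cF)\le Cm^3N_{m,p}(\cF).
\]
The inequality $N_{m,p}\le N^\varrho_{m,p}$ holds by definition.

\subsection{The upper bound}

Let $U$ be a circuit of size $\tau:=\tau_m(\cF)$ as in the definition, with $\nu$ free constants. Then $d+\nu\le\tau$. By Lemma~\ref{lem:replace}, it suffices to find one architecture of size $\cO(R\tau)$ on which smooth networks approximate every $f\in\cF$. Fix $f\in\cF$ and $\varepsilon>0$.

\smallskip\noindent
\textbf{Step 1}: Gluing Taylor polynomials. Let $K\ge1$ be an integer and $\theta\in[0,1)^d$. The cells of the $q$-th grid are
\[
I_{q,k}:=\{x:\ Kx+\theta\in k+(q/R)\mathbf 1+(0,1)^d\},\qquad k\in\Z^d .
\]
We consider only the finitely many cells that meet $\Omega$. Let $I'_{q,k}$ be the nearest translate of $I_{q,k}$ contained in $\Omega$. It contains $I_{q,k}\cap\Omega$. Choose points $\xi_{q,k}\in I'_{q,k}$ and put $P_{q,k}:=T^m_{\xi_{q,k}}f$. For $x\in I_{q,k}\cap\Omega$, write $\xi_q(x):=\xi_{q,k}$ and $P_q(x):=P_{q,k}(x)$. With the gates of Lemma~\ref{lem:pou}, define
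\begin{equation}\label{eq:Phi}
\Phi(x):=\sum_{q=1}^R\psi_q(Kx+\theta)\,P_q(x).
\end{equation}
By Lemma~\ref{lem:pou}(i), the $q$-th term vanishes near the walls of the $q$-th grid, so $\Phi$ is smooth. With $\eta=\sum_q\psi_q$,
\[
f(x)-\Phi(x)=(1-\eta)(Kx+\theta)\,f(x)+\sum_{q=1}^R\psi_q(Kx+\theta)\,\big(f(x)-P_q(x)\big).
\]
Introduce
\begin{gather*}
\Gamma_0:=\sum_{|\gamma|\le m}|D^\gamma(1-\eta)|,\qquad \Gamma:=\sum_{q=1}^R\sum_{|\gamma|\le m}|D^\gamma\psi_q|,\\
E(x,\xi):=\sum_{|\beta|\le m}K^{m-|\beta|}\,\big|\big(D^\beta f-D^\beta T^m_\xi f\big)(x)\big| .
\end{gather*}
Leibniz's rule gives, for $|\alpha|\le m$ and almost every $x\in\Omega$,
\begin{equation}\label{eq:leib}
|D^\alpha(f-\Phi)(x)|\le BK^m\,\Gamma_0(Kx+\theta)\sum_{|\beta|\le m}|D^\beta f(x)|+B\,\Gamma(Kx+\theta)\sum_{q=1}^RE(x,\xi_q(x)).
\end{equation}

\smallskip\noindent
\textbf{Step 2}: Choice of the shift and the points. We claim that $\theta$ and the $\xi_{q,k}$ can be chosen so that all $P_{q,k}$ lie in $\cV(U)$ and
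\begin{equation}\label{eq:err}
\|f-\Phi\|_{W^{m,p}(\Omega)}\le BK^m\|\Gamma_0\|_{L^p(\Omega)}\|f\|_{W^{m,p}(\Omega)}+B\|\Gamma\|_{L^p(\Omega)}\,\omega(1/K).
\end{equation}
Note that $|x-\xi_q(x)|_\infty\le1/K$.

If $p=\infty$, then $E$ is continuous, and Lemma~\ref{lem:rem} gives $E(x,\xi_q(x))\le B\omega(1/K)$. So any $\theta$ and any points with $T^m_{\xi_{q,k}}f\in\cV(U)$ will do.

If $p<\infty$, choose $\theta$ uniformly in $[0,1)^d$, and then each $\xi_{q,k}$ uniformly in $I'_{q,k}$. Almost surely all $P_{q,k}$ lie in $\cV(U)$. For fixed $x\in\Omega$ and almost every $\theta$,
\[
\mathbb E\big[E(x,\xi_q(x))^p\,\big|\,\theta\big]\le A(x):=K^d\int_{\{\xi\in\Omega:\,|x-\xi|_\infty\le1/K\}}E(x,\xi)^p\,d\xi .
\]
The function $A$ does not depend on $\theta$. By Fubini's theorem and Lemma~\ref{lem:rem},
\[
\int_\Omega A(x)\,dx=K^d\int_{|z|_\infty\le1/K}\int_{\Omega_z}E(\xi+z,\xi)^p\,d\xi\,dz\le B\,\omega(1/K)^p .
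\]
By periodicity, the mean of $\Gamma(Kx+\theta)^p$ over $\theta$ is $\|\Gamma\|^p_{L^p(\Omega)}$ for every $x$, and likewise for $\Gamma_0$. Raising \eqref{eq:leib} to the power $p$, taking expectations and integrating in $x$, we get
\[
\mathbb E\,\|f-\Phi\|^p_{W^{m,p}(\Omega)}\le BK^{mp}\|\Gamma_0\|_{L^p(\Omega)}^p\|f\|^p_{W^{m,p}(\Omega)}+B\|\Gamma\|_{L^p(\Omega)}^p\,\omega(1/K)^p .
\]
A random variable is at most its mean with positive probability, so the claim follows.

\smallskip\noindent
\textbf{Step 3}: Choice of $K$, $\delta$ and the constants. By Lemma~\ref{lem:pou}(ii), $\|\Gamma\|_{L^p(\Omega)}$ is bounded independently of $\delta$. We can therefore first choose $K$ so that the second term of \eqref{eq:err} is below $\varepsilon/3$ for all $\delta$. By Lemma~\ref{lem:pou}(iii), we can then choose $\delta$ so that the first term is below $\varepsilon/3$. Fix $\theta$ and the points as in Step 2.

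The function \eqref{eq:Phi} depends continuously, in $W^{m,\infty}(\Omega)$, on the coefficients of the finitely many polynomials $P_{q,k}$. Since these lie in $\cV(U)$, we may replace them by specializations $U(\cdot\,;c_{q,k})$ and still have $\|f-\Phi\|_{W^{m,p}(\Omega)}<\varepsilon$.

\smallskip\noindent
\textbf{Step 4}: Network realization. Choose $s\in C^\infty(\R)$ with $s=j$ on $[j+\delta/2,\,j+1-\delta/2]$ for every $j\in\Z$. Let $b_1,\dots,b_d$ be rationally independent, and define the addresses
\[
\iota_q(x):=\sum_{i=1}^db_i\,s(Kx_i+\theta_i-q/R).
\]
The numbers $b\cdot k$, $k\in\Z^d$, are distinct. By interpolation, there are smooth maps $\gamma_q:\R\to\R^\nu$ with $\gamma_q(b\cdot k)=c_{q,k}$ for all cells under consideration.

If $x\in\Omega$ and $\psi_q(Kx+\theta)\neq0$, then Lemma~\ref{lem:pou}(i) shows that $x$ lies in a cell $I_{q,k}$ and that $\iota_q(x)=b\cdot k$. Consequently,
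\begin{equation}\label{eq:net}
\Phi(x)=\sum_{q=1}^R\psi_q(Kx+\theta)\;U\big(x;\gamma_q(\iota_q(x))\big)\qquad\text{for all }x\in\Omega .
\end{equation}
The right side is a smooth network. The gates and the addresses have size $\cO(Rd)$. The tables use one neuron for each component of each $\gamma_q$, so they have size $\cO(R\nu)$. The $R$ copies of $U$ have size $\cO(R\tau)$. The total is $\cO(R\tau)$, and the architecture depends only on $U$ and $R$. This proves Theorem~\ref{thm:main}. \qed

\subsection{The corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
There are $M$ monomials of degree at most $m$, and each one of degree at least two is the product of a lower one and a variable. So a circuit of size at most $4M$ specializes to every polynomial of degree at most $m$.

Conversely, each such polynomial is a target and is its own Taylor polynomial. Hence a circuit $U$ that serves all targets has $\cV(U)$ containing a linear space of dimension $M$. The set $\cV(U)$ is the closure of a polynomial image of $\R^\nu$, so it is semialgebraic of dimension at most $\nu$. Thus $M\le\tau_m(X^{m,p})\le4M$, and Theorem~\ref{thm:main} applies. For $H^1$ we have $M=d+1$ and $R\le3$.
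\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:depth}]
Let $\cA$ attain $N$. The proof of the lower bound shows that $U_\cA$ serves all of $\cF$. Let $U'$ be the circuit of the shape described in (V2), for degree $m$ and size $Cm^3N$, in which all coefficients of all affine combinations are free constants. Every specialization of $U_\cA$ is one of $U'$, so $\cV(U_\cA)\subseteq\cV(U')$.

Use $U'$ in \eqref{eq:net}. A neuron can sum any number of terms, so each stage of $U'$ takes depth $\cO(1)$. The gates, addresses and tables also take depth $\cO(1)$. Since $R\le d+1\le N$, the size is $(mN)^{\cO(1)}$. Lemma~\ref{lem:replace} with $w=\ell=1$ completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:point}}\label{sec:pf-point}

There are finitely many circuits of each size, and each $\cV(U)$ is closed, so $x\mapsto\bs(T^m_xf)$ is measurable. By definition it is at most $\tau_m(f)$ almost everywhere. It remains to prove the two upper bounds.

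\smallskip\noindent
\textbf{General targets.} We recall how (V1) gives a circuit of size $\cO(S\log(2S))$ that specializes to every specialization of every circuit of size at most $S$. After inserting nodes that copy a value, and isolated nodes if necessary, any such circuit becomes a graph as in (V1) on the same number $n=\cO(S)$ of nodes. We may number $y_1,\dots,y_d$ first and the output last.

In the universal graph, let each edge carry the value $c_1a+c_2b+c_3ab+c_4$. Here $a$ and $b$ are the values on the edges entering its tail, taken as zero if absent, and each edge has its own free constants. If the tail is $o_i$ with $i\le d$, add the term $c_5y_i$. The output is one more expression of this kind at $o_n$. This defines a circuit $U$ of size $\cO(n\log n)$.

To simulate a given specialization, let the first edge of the path for $(i,j)$ perform the operation of node $i$, and let the other edges of that path copy their predecessors. The paths are edge-disjoint, so these choices do not conflict. Let the output perform the operation of node $n$. Taking limits, $\cV(U)$ contains every $P$ with $\bs(P)\le S$. Hence $\tau_m(f)\le CS\log(2S)$.

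\smallskip\noindent
\textbf{Analytic targets.} Let $S_0$ be the least integer such that $\bs(T^m_xf)\le S_0$ on a set of positive measure. Then $S_0\le\bs(T^m_xf)$ almost everywhere. Some circuit $U$ of size at most $S_0$ satisfies $T^m_xf\in\cV(U)$ on a set of positive measure.

Let $Z$ be the Euclidean closure of $\{U(\cdot\,;c):c\in\mathbb C^\nu\}$ in the space of complex polynomials of degree at most $\max\{m,\deg U\}$. By Chevalley's theorem the image of a complex polynomial map is constructible, so $Z$ is an algebraic set. Each of its defining equations, evaluated at $T^m_xf$, is a real analytic function of $x$ that vanishes on a set of positive measure. It therefore vanishes on $\Omega$, and $T^m_xf\in Z$ for every $x\in\Omega$.

Since $T^m_xf$ is real, it is a limit of polynomials $\operatorname{Re}U(\cdot\,;c'+ic'')$ with $c',c''\in\R^\nu$. Carrying real and imaginary parts through each node shows that these are specializations of one real circuit of size $\cO(S_0)$. Thus $\tau_m(f)\le CS_0$. \qed

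\section{Proof of Theorem~\ref{thm:hj}}\label{sec:pf-hj}

(i) The implicit function theorem shows that $z$ and $f$ are smooth on $\overline\Omega$. Fix $\xi\in\Omega$, put $A:=\partial_zF(\xi,z(\xi))^{-1}$, and consider the simplified Newton iteration
\[
z_0(x):=z(\xi),\qquad z_{j+1}(x):=z_j(x)-A\,F(x,z_j(x)).
\]
We claim that $z_j(x)-z(x)=\cO(|x-\xi|^{j+1})$ as $x\to\xi$. This is clear for $j=0$. Since $F(x,z(x))=0$,
\[
z_{j+1}-z=\Big(\mathrm{Id}-A\int_0^1\partial_zF\big(x,z+s(z_j-z)\big)\,ds\Big)(z_j-z).
\]
The matrix in parentheses is $\cO(|x-\xi|)$, so the claim follows by induction.

Thus $f$ and $x\mapsto G(x,z_m(x))$ have the same Taylor polynomial of degree $m$ at $\xi$. The second function is a smooth network of size $\cO(m(W+n^2))$. The point $\xi$ enters only through the weights $A$ and the biases $z(\xi)$, so the architecture does not depend on $\xi$. Lemma~\ref{lem:jet}(i) gives $\tau_m(f)\le Cm^4(W+n^2)$.

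\smallskip
(ii) Fix $(t,x)$, and solve $X'(s)=\nabla H(\nabla_xu(s,X(s)))$ backward from $X(t)=x$. Differentiating the equation for $u$ in $x$ shows that $\nabla_xu$ is constant along this curve. The curve is therefore a straight line and extends to $s=0$. Its foot point is the $C^1$ function
\[
z(t,x):=x-t\,\nabla H(\nabla_xu(t,x)).
\]
The constant value of the gradient is $\zeta:=\nabla g(z)$, and $u$ changes along the line at the rate $\zeta\cdot\nabla H(\zeta)-H(\zeta)$. Hence, at $z=z(t,x)$,
\begin{align*}
F(t,x,z)&:=z+t\,\nabla H(\nabla g(z))-x=0,\\
G(t,x,z)&:=g(z)+t\big(\zeta\cdot\nabla H(\zeta)-H(\zeta)\big)=u(t,x).
\end{align*}
Differentiating the first identity in $x$ gives $\partial_zF\,\partial_xz=\mathrm{Id}$, so $\partial_zF$ is invertible, and $z$ and $u$ are smooth.

Backpropagation computes the gradient of a smooth network of size $W$ by a smooth network of size $\cO(W)$. It uses one reversed edge for each edge, and one evaluation of $\sigma'$ and one product for each neuron. So $(F,G)$ is a smooth network of size $\cO(W)$, and (i) applies in dimension $d+1$ with $n=d$. \qed

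\section{Proof of Theorem~\ref{thm:per}}\label{sec:pf-per}

By Theorem~\ref{thm:main}, $N_{m,p}(u)$ and $N^{\DUAF_\infty}_{m,p}(u)$ differ by a factor of at most $Cm^8n$. It suffices to treat the first.

\smallskip\noindent
\textbf{Step 1}: Spectral decomposition. Define $V_0=1$, $V_1=y$ and $V_{j+1}=yV_j-V_{j-1}$. Then $V_j(2\cos\vartheta)\sin\vartheta=\sin((j+1)\vartheta)$. These polynomials are orthonormal for the semicircle law $\mu$ on $[-2,2]$, whose odd moments vanish and whose second moment is $1$.

Expand $P$ in the products $\prod_iV_{j_i}(y_i)$, and let $P_\lambda$ collect the terms with $\sum_i(j_i+1)^2=\lambda$. Then $-\Delta g_{P_\lambda}=\pi^2\lambda\,g_{P_\lambda}$. For a datum of complexity $n$, only integers $1\le\lambda\le(n+d)^2\le4n^2$ occur. The solutions of \eqref{eq:pdes} are
\begin{equation}\label{eq:sol}
u=\sum_\lambda\varphi_\lambda\,g_{P_\lambda},\qquad\text{where }\varphi_\lambda=\frac1{\pi^2\lambda},\quad e^{-\pi^2\lambda t},\quad\cos(\pi\sqrt\lambda\,t),
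\end{equation}
respectively.

\smallskip\noindent
\textbf{Step 2}: (ii) implies (i). For $s\in\R$, let $L_s(y,w):=\sum_{j=0}^ns^{(j+1)^2}V_j(y)V_j(w)$. By orthonormality,
\begin{equation}\label{eq:gen}
\sum_\lambda s^\lambda P_\lambda(y)=\int P(w)\prod_{i=1}^dL_s(y_i,w_i)\,d\mu^{\otimes d}(w).
\end{equation}
The integrand has degree at most $2n$ in each $w_i$. Choose $\ell$ with $2n<2^\ell\le4n$. The interpolatory quadrature rule for $\mu$ with nodes $0,1,\dots,2^\ell-1$ is exact in degree $2n$, and its weights are the values at these nodes of a polynomial $\varpi$ of degree less than $4n$. So \eqref{eq:gen} equals
\[
\sum_{w\in\{0,\dots,2^\ell-1\}^d}P(w)\prod_{i=1}^d\varpi(w_i)\,L_s(y_i,w_i).
\]
Writing each $w_i$ in binary turns this into a sum over $\{0,1\}^{d\ell}$ of a polynomial whose degree and circuit size are $n^{\cO(1)}$. By (V3) and (ii), the polynomial \eqref{eq:gen} has border size $n^{\cO(1)}$ for each $s$. Interpolation at $4n^2+1$ values of $s$ gives $\bs(P_\lambda)\le n^{\cO(1)}$ for every $\lambda$.

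In \eqref{eq:sol}, replace each $P_\lambda$ by specializations that converge to it. This gives smooth networks on one architecture of size $n^{\cO(1)}$ that converge to $u$ with all derivatives. Statement (i) follows.

\smallskip\noindent
\textbf{Step 3}: A datum whose lowest mode is the permanent. Let $d=k^2+k$, and call the variables $Y_{ij}$ and $\zeta_j$, where $1\le i,j\le k$. Put
\[
P:=\prod_{i=1}^k\Big(\zeta_i\sum_{j=1}^kY_{ij}\zeta_j\Big)
=\sum_{\kappa}\ \prod_{i=1}^kY_{i\kappa(i)}\prod_{j=1}^k\zeta_j^{1+|\kappa^{-1}(j)|},
\]
where $\kappa$ runs over all maps of $\{1,\dots,k\}$ into itself. The datum $g_P$ has complexity $\cO(k^2)$.

Each monomial in $Y$ is a product of $V_1$ over $k$ distinct variables, so the variables $Y$ contribute $k^2+3k$ to $\lambda$. The variables $\zeta$ contribute at least $k$, with equality only for the constant $\prod_jV_0(\zeta_j)$. For $\lambda_*:=k^2+4k$ we therefore have $P_{\lambda_*}=\int P\,d\mu^{\otimes k}(\zeta)$.

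A term survives this integration only if all the numbers $|\kappa^{-1}(j)|$ are odd. They sum to $k$, so $\kappa$ must be a permutation, and then the integral in $\zeta$ is $1$. Hence $P_{\lambda_*}=\per_k(Y)$. Let $o$ be the center of the cube. Since $2\cos\pi t=-2\pi(t-\frac12)+\cO(|t-\frac12|^3)$ and $\sin(\pi/2)=1$,
\begin{equation}\label{eq:per}
T^k_o\,g_{P_{\lambda_*}}=(-2\pi)^k\per_k\big((x_{ij}-\tfrac12)_{i,j}\big),
\end{equation}
where $x_{ij}$ is the coordinate corresponding to $Y_{ij}$.

\smallskip\noindent
\textbf{Step 4}: (i) implies (ii). Take $m=k$. By (i) and the lower bound of Theorem~\ref{thm:main}, every solution with a datum of complexity $k^{\cO(1)}$ has Taylor complexity $k^{\cO(1)}$. These solutions are smooth and the sets $\cV(U)$ are closed. So their Taylor polynomials of degree $k$ have border size $k^{\cO(1)}$ at every point.

Let $\Lambda:=\{\lambda:P_\lambda\ne0\}$ and $J:=|\Lambda|\le k^{\cO(1)}$. We claim that there is an invertible $J\times J$ matrix $(A_{j\lambda})$ such that
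\begin{equation}\label{eq:comb}
\bs\Big(\sum_{\lambda\in\Lambda}A_{j\lambda}\,T^k_o\,g_{P_\lambda}\Big)\le k^{\cO(1)},\qquad j=1,\dots,J.
\end{equation}

For the heat and wave equations, the functions $\varphi_\lambda$ are linearly independent on $(0,1)$. So there are $t_1,\dots,t_J\in(0,1)$ for which $A_{j\lambda}:=\varphi_\lambda(t_j)$ is invertible. Substituting $t=t_j$ into $T^k_{(t_j,o)}u$ gives \eqref{eq:comb}.

For the Poisson equation, add a variable $x_0$ and use the polynomials $V_{j-1}(y_0)P$ for $j\le J$. The corresponding data $\sin(j\pi x_0)\,g_P(x)$ have complexity $k^{\cO(1)}$, and the solutions are
\[
u_j(x_0,x)=\sin(j\pi x_0)\sum_{\lambda\in\Lambda}\frac{g_{P_\lambda}(x)}{\pi^2(j^2+\lambda)} .
\]
Substituting $x_0=1/(2j)$ into $T^k_{(1/(2j),o)}u_j$ gives \eqref{eq:comb} with $A_{j\lambda}=\pi^{-2}(j^2+\lambda)^{-1}$. This is a Cauchy matrix, so it is invertible.

In each case, \eqref{eq:per} is a linear combination of the $J$ polynomials in \eqref{eq:comb}. Translating the variables and rescaling gives $\bs(\per_k)\le k^{\cO(1)}$. \qed

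\section{Conclusion}\label{sec:concl}

We have shown that the size needed for arbitrary-accuracy Sobolev approximation of a target is the border circuit complexity of its Taylor polynomials. Super-expressive activations absorb all the variation of the target from point to point, but no admissible activation reduces the algebraic cost of its derivatives at one point by more than a factor polynomial in their order. This gives small networks for implicit functions and Hamilton--Jacobi equations, and it identifies the permanent as the exact obstacle for the Poisson, heat and wave equations with finite-spectral data.

Three questions are left open. First, for $p=\infty$ our bounds differ by a factor of order $d$, in addition to the powers of $m$, and we do not know whether some targets really are harder in $W^{m,\infty}$ than in $H^m$ by a factor that grows with $d$. Second, we do not know whether the logarithm in Theorem~\ref{thm:point} is needed for targets that are not analytic. Third, our results concern the limit of arbitrary accuracy and place no bound on the parameters. It would be useful to have a similar characterization at a prescribed accuracy and with a prescribed number of bits.

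\end{document}
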